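# Higher Order Problems in the Calculus of Variations: The Size of the Set of Singular States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar variational problems of order $N$ whose Lagrangian is smooth, superlinear in the last variable, and has positive second derivative in that variable. A state $(t,x,\dots,x^{(N-1)})$ is called singular if some minimizer, for some interval and boundary data, visits it at a time near which its $N$-th derivative is unbounded. This time may be an endpoint. For $N=1$ the singular states are known to form a null and meagre set. We prove that for $N\ge2$ every closed set, including the whole space, is the set of singular states of some Lagrangian, in general non autonomous. For autonomous Lagrangians we locate the threshold. If the Lagrangian depends only on $x^{(N-2)},x^{(N-1)},x^{(N)}$, the singular states form a null and meagre set. If $N\ge3$ and it may also depend on $x^{(N-3)}$, every state outside one hyperplane can be singular.

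*Keywords:* Calculus of variations, higher order problems, minimizer regularity, universal singular set, Du Bois-Reymond condition.

*2020 Mathematics Subject Classification:* 49N60, 49K15.

## 1. Introduction

We are concerned with the problem

$$(\mathrm{CV})\quad\begin{cases}\text{Minimize } I(x):=\displaystyle\int_a^b\Lambda\big(t,x(t),\dots,x^{(N)}(t)\big)\,dt\ \text{ over } x\in W^{N,1}([a,b],\mathbb R),\\ \text{with }(x,\dots,x^{(N-1)})\text{ prescribed at } a \text{ and at } b.\end{cases}$$

The Lagrangian $\Lambda(t,x_0,\dots,x_N)$ is smooth, superlinear in $x_N$, and satisfies $\Lambda_{x_Nx_N}>0$. A minimizer then exists. Its $N$-th derivative may however be unbounded, and the usual necessary conditions may fail.

Clarke and Vinter [5] proved that $x^{(N)}$ is locally bounded outside a closed null set of times. They also proved that it is bounded if the derivatives of $\Lambda$ in $x_0,\dots,x_{N-1}$ are integrable along the minimizer. The condition on $x_{N-1}$ was later traded for one on $t$ by Gavriel and Vinter [9] and by Gavriel, Lopes and Vinter [8]. Bernis, Bettiol and Mariconda [3] extended this to Borel Lagrangians by means of a Du Bois-Reymond condition. In particular, no singularity occurs when $\Lambda=\Lambda(x_{N-1},x_N)$. Some restriction is necessary, as shown by Ball and Mizel [1] for $N=1$ and by Sarychev [11] for autonomous problems with $N=2$.

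These counterexamples are built around special points. One may therefore hope that the hypotheses of [3, 5, 8, 9] only serve to exclude a thin set of states, and that minimizers are regular everywhere else, whatever the boundary data. For $N=1$ this is true. The *universal singular set*, formed by all points at which some minimizer is singular, is meagre by a theorem of Ball and Nadirashvili [2] and Lebesgue null by a theorem of Sychev [12]. Its finer geometry was studied by Csörnyei, Kirchheim, O'Neil, Preiss and Winter [6] and by Gratwick [10]. We know of no corresponding result for $N\ge2$.

We show that the hope is unfounded in every order $N\ge2$, and we determine how many lower order variables it takes to destroy it.

| Arguments of $\Lambda$ | Set of singular states |
|---|---|
| $x_{N-1},x_N$ | always empty, by [3] |
| $t,x_{N-1},x_N$, or $x_{N-2},x_{N-1},x_N$ | always null and meagre (Theorem 3.4) |
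| $t,x_{N-2},x_{N-1},x_N$ | can be the whole space (Theorem 3.1) |
| $x_{N-3},x_{N-2},x_{N-1},x_N$ | can contain all states with $x_{N-2}\ne0$ (Theorem 3.2) |

In the third case $\Lambda$ can be taken uniformly close to $\frac12x_N^2$. In the last two cases the singularities that we construct occur at the terminal time of the minimizer.

The construction is made on the Hamiltonian, which depends on a single adjoint variable $q$. We add short pulses that oscillate rapidly in $x_{N-2}$ and act only when $q$ lies in a narrow window. A pulse hardly changes $q$, but it changes $\dot q$ a great deal. Thus $q$ can first select the phase of the oscillation, and then be driven to a higher level, where the process is repeated. A suitable choice of windows produces a blow-up at any prescribed state.

Minimality is proved by a calibration argument, a method used for singular minimizers by Davie [7] and in [6]. The use of a state variable as a clock, which gives the autonomous result, also underlies the example in [11].

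**Notation.** For an arc $x\in W^{N,1}$ we write $z=(x,\dots,x^{(N-1)})$ and $u=x^{(N)}$, and we call $(t,z(t))$ its *state* at time $t$. The symbols $z_*,u_*$ refer in the same way to an arc $x_*$. We write $\Lambda(t,z,u)$, with $z=(x_0,\dots,x_{N-1})$. Smooth means $C^\infty$, and $r_\pm:=\max(\pm r,0)$.

## 2. Hypotheses

**Hypothesis (H).** The function $\Lambda\colon\mathbb R\times\mathbb R^N\times\mathbb R\to\mathbb R$ is smooth, $\Lambda_{uu}>0$, and $\Lambda(t,z,u)\ge\theta(|u|)$ for some function $\theta$ that is bounded below and satisfies $\theta(r)/r\to+\infty$ as $r\to+\infty$.

A *minimizer* is a solution of (CV) for some $a<b$ and some boundary data. Its restrictions to subintervals are minimizers too. A time $t_0\in[a,b]$ is *singular* for a minimizer $x_*$ if $u_*$ is essentially unbounded on every relative neighbourhood of $t_0$. We set

$$\Sigma(\Lambda):=\{(t_0,z_*(t_0)) : x_*\text{ is a minimizer and }t_0\text{ is singular for }x_*\}\subset\mathbb R\times\mathbb R^N .$$

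We use three known facts, valid under (H).

**(F1)** (Clarke and Vinter [5].) Problem (CV) has a solution. The singular times of a minimizer form a closed null set. This set is empty if $t\mapsto\Lambda_z(t,z_*(t),u_*(t))$ is integrable.

**(F2)** (Tonelli; see the proof of his partial regularity theorem in [1, Section 2].) Let $N=1$, $P\in\mathbb R^2$ and $M>0$. There are a neighbourhood $U$ of $P$ and a constant $C_1$ with the following property. Every minimizer with graph in $U$ and with $|x(b)-x(a)|\le M(b-a)$ is $C^2$ and satisfies $|\ddot x|\le C_1$.

**(F3)** (Ball and Nadirashvili [2], Sychev [12].) If $N=1$, then $\Sigma(\Lambda)$ is meagre and Lebesgue null.

**Remark 2.1.** (Legendre transform) Let $H(t,z,q)$ be smooth, with $H_{qq}>0$ and $h_1(q)\le H\le h_2(q)$, where $h_1,h_2$ are finite, convex and superlinear. Then

$$\Lambda(t,z,u):=\max_{q\in\mathbb R}\,\{qu-H(t,z,q)\}\tag{1}$$

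satisfies (H), and $h_2^*\le\Lambda\le h_1^*$, where the star denotes convex conjugation. The maximum is attained exactly when $u=H_q(t,z,q)$. In that case $\Lambda_u=q$ and $\Lambda_z=-H_z$.

**Remark 2.2.** (Regularized maximum) Fix a smooth convex function $m$ with $m(s)=|s|$ for $|s|\ge1$. For $\delta>0$ put

$$\operatorname{Max}_\delta(A,B):=\frac{A+B}2+\frac\delta2\,m\Big(\frac{A-B}\delta\Big).$$

This lies between $\max(A,B)$ and $\max(A,B)+\delta$, and equals $\max(A,B)$ when $|A-B|\ge\delta$. If $A,B$ are smooth functions of $q$, its derivative is a convex combination of $A'$ and $B'$, and its second derivative is at least $\min(A'',B'')$.

## 3. Main results

### 3.1. Large sets of singular states

**Theorem 3.1.** *Let $N\ge2$ and $\varepsilon>0$. Let $F\subset\mathbb R\times\mathbb R^N$ be closed, and let $\omega\colon\mathbb R\to\mathbb R$ be smooth and superlinear, with $\omega''>0$. There is a Lagrangian $\Lambda$ satisfying* (H) *such that*

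$$|\Lambda(t,z,u)-\omega(u)|\le\varepsilon\ \text{ everywhere},\qquad\Sigma(\Lambda)=F.$$

*Every $(t_0,z_0)\in F$ is the terminal state of a minimizer $x_*$, unique for its boundary data, such that $u_*(t)\to+\infty$ as $t\uparrow t_0$. If $F=\mathbb R\times\mathbb R^N$, then $\Lambda$ can be taken to depend only on $(t,x_{N-2},x_{N-1},u)$.*

**Theorem 3.2.** *Let $N\ge3$. There is an autonomous Lagrangian $\Lambda(x_{N-3},x_{N-2},x_{N-1},u)$ satisfying* (H) *and $\frac14u^2-4\le\Lambda\le|u|^3$, such that*

$$\Sigma(\Lambda)\supset\{(t,z):x_{N-2}\ne0\}.$$

*Every such state is the terminal state of a minimizer, unique for its boundary data, along which $|u_*|\to+\infty$ at the terminal time.*

**Remark 3.3.** (1) Along these minimizers, $|\Lambda_u|\to+\infty$ and $\Lambda-u\Lambda_u\to-\infty$. The integrated Euler-Lagrange equation would make the first quantity bounded. The Erdmann-Du Bois-Reymond condition of [3, Remark 3.5] would make the second one bounded. Hence both conditions fail.

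(2) For $\omega(u)=u^2/2$, the functional of Theorem 3.1 is continuous on $W^{N,2}$ and infinite outside that space. There is then no Lavrentiev gap.

(3) We do not know whether the states that are singular at an *interior* time of a minimizer can form a set of positive measure.

### 3.2. Regularity results

**Theorem 3.4.** *Let $N\ge2$ and let $\Lambda$ satisfy* (H)*. Assume that $\Lambda$ depends only on $(x_{N-2},x_{N-1},u)$, or only on $(t,x_{N-1},u)$. Then $\Sigma(\Lambda)$ is meagre and Lebesgue null.*

Combining this with Theorem 3.2 and the first order result of [4], we obtain the following trichotomy.

**Corollary 3.5.** *For autonomous Lagrangians satisfying* (H)*, the set $\Sigma(\Lambda)$ is always empty if $N=1$, is always meagre and null if $N=2$, and can contain a dense open set of full measure if $N\ge3$.*

The last result shows that the initial state has to vary in Theorems 3.1 and 3.2.

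**Proposition 3.6.** *Let $\Lambda$ satisfy* (H) *and fix an initial state $(a,z_a)$. The terminal states $(t_0,z_0)$ of those minimizers that start from $(a,z_a)$ and satisfy*

$$\limsup_{\delta\downarrow0}\frac1\delta\int_{t_0-\delta}^{t_0}|u_*|\,dt=+\infty$$

*form a Lebesgue null set.*

## 4. Proof of Theorem 3.1

We may assume that $\omega\ge0$ and $\varepsilon\le1$. Put $h:=\omega^*$, which is smooth and superlinear, with $h''>0$. Let $\varpi(r)$ be the supremum of $\int_S|u|$ over all intervals $S$ of length at most $r$ and all $u$ with $\int_S\omega(u)\le1$. By superlinearity, $\varpi(r)\to0$ as $r\downarrow0$.

### 4.1. An auxiliary Hamiltonian

Choose $1=c_1<c_2<\dots$, tending to $+\infty$, with $c_{k+1}-c_k\le1$. Take them so finely spaced that the affine function $\ell_k$ interpolating $h$ at $c_k$ and $c_{k+1}$ satisfies $\ell_k-h\le\varepsilon/4$. Let $\ell_0$ be the tangent to $h$ at $c_1$. The slopes $v_k$ of $\ell_k$ increase strictly to $+\infty$. For $k\ge1$ put

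$$\gamma_k:=\tfrac14\min(1,v_k-v_{k-1}).$$

Set $H_0:=h$ and $A_1:=2$. For $k=1,2,\dots$ we make the following choices, in this order.

*(a) The time scale.* Take $T_k>0$ so small that

$$16A_kT_k\le c_{k+1}-c_k,\qquad 10T_k\Big(1+\max_{[v_{k-1}-1,\,v_k+1]}\omega\Big)\le2^{-k},\qquad(c_k+A_k)\,\varpi(10T_k)\le\frac1k.\tag{2}$$

For $k=1$ we also require $|h'-v_0|\le\gamma_1$ on $[c_1-2T_1,c_1+2T_1]$. For $k\ge2$ we also require

$$10T_k\le T_{k-1},\qquad2\varpi(10T_k)+10|v_{k-1}|T_k\le r_{k-1}/4,\tag{3}$$

where $r_{k-1}>0$ comes from step (f) of the previous stage. Put

$$\mu_k:=1/T_k,\qquad A_{k+1}:=A_k+\mu_k,\qquad b_k:=c_k-T_k.$$

*(b) The profile.* Take a large integer $n_k$ and a smooth $1$-periodic function $G_k$ such that $-1\le G_k'\le\mu_k$, and $G_k'=\mu_k$ on $[-2/n_k,2/n_k]$.

*(c) The windows.* Divide $[c_k+2T_k,c_k+3T_k]$ into $n_k$ closed intervals $Q_{k,i}$ of equal length. Let $\chi_{k,i}\colon\mathbb R\to[0,1]$ be smooth, zero outside $Q_{k,i}$ and on its first quarter, and equal to $1$ on its third quarter. Let $C_k$ be a smooth function with

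$$C_k''\ge\|G_k\|_\infty\sum_i|\chi_{k,i}''|\ \text{ on }\mathbb R,\qquad C_k=0\ \text{ on }[c_k+4T_k,+\infty[.$$

Let $K_k$ be an upper bound for $|C_k|+|C_k'|+\|G_k\|_\infty\sum_i(\chi_{k,i}+|\chi_{k,i}'|)$ on $[c_k-1,c_{k+1}+1]$.

*(d) The cut-off.* Let $F_k$ be the closure of the set of states of all arcs that have duration at most $10T_k$, satisfy $\int\omega(u)\le1$, and end in $F$. Let $\zeta_k(t,z)\in[0,1]$ be smooth, equal to $1$ on $F_k$, and zero at distance at least $1/k$ from $F_k$. If $F$ is the whole space, then $\zeta_k\equiv1$.

*(e) The pulse.* Take $\tau_k>0$ with

$$\tau_kA_{k+1}\le\frac{T_k}{4n_k},\qquad\tau_kK_k\le\frac1{100n_k}.\tag{4}$$

Let $\psi_k\ge0$ be smooth, supported in $]0,\tau_k[$, with integral $1$.

*(f) The amplitude.* Take $\kappa_k>0$ with

$$\kappa_k\le\frac1{100n_k},\qquad3\kappa_k^2+K_k\kappa_k\|\psi_k\|_\infty\le\varepsilon T_k\min(\gamma_k,\gamma_{k+1}),\tag{5}$$

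and put $r_k:=\kappa_k/n_k$.

For $j\in\mathbb Z$ let $t_{k,j}:=4jT_k$ and

$$\xi_{k,j}(t,z):=(t-t_{k,j})\,x_{N-1}-x_{N-2}-\tfrac12v_k(t-t_{k,j})^2 .$$

Along every arc,

$$\frac d{dt}\,\xi_{k,j}(t,z(t))=(t-t_{k,j})(u(t)-v_k).\tag{6}$$

For $q\in[c_k-1,c_{k+1}+1]$ define

$$\begin{aligned}H_k(t,z,q):={}&\ell_k(q)+\kappa_k^2(q-c_k)(q-c_{k+1})\\&+\kappa_k\sum_{j\in\mathbb Z}\psi_k(t-t_{k,j})\Big[C_k(q)-\zeta_k(t,z)\sum_{i=1}^{n_k}\chi_{k,i}(q)\,G_k\Big(\frac{\xi_{k,j}(t,z)}{\kappa_k}-\frac i{n_k}\Big)\Big].\end{aligned}$$

The bracket is convex in $q$ and vanishes for $q\ge c_k+4T_k$. Hence $\partial_q^2H_k>0$, and

$$|H_k-\ell_k|,\ |\partial_qH_k-v_k|\ \le\ 3\kappa_k^2+K_k\kappa_k\sum_j\psi_k(t-t_{k,j}).\tag{7}$$

The last term of (7) can be omitted when $q\ge c_k+4T_k$.

We now glue these functions together. We have $H_{k-1}=\ell_{k-1}$ at $q=c_k$. So by (5) and (7), or by the choice of $T_1$ if $k=1$, for $|q-c_k|\le2T_k$ we have

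$$|H_{k-1}-\ell_{k-1}|\le\gamma_k|q-c_k|,\qquad|H_k-\ell_k|\le\gamma_kT_k.$$

Moreover $\ell_k-\ell_{k-1}=(v_k-v_{k-1})(q-c_k)$. For $T_k\le|q-c_k|\le2T_k$, the difference $H_k-H_{k-1}$ therefore has the sign of $q-c_k$ and modulus at least $2\gamma_kT_k$. Consequently the formulas

$$H:=\begin{cases}h&\text{if }q\le b_1,\\ \operatorname{Max}_{\varepsilon\gamma_kT_k}(H_{k-1},H_k)&\text{if }|q-c_k|\le2T_k,\\ H_k&\text{if }c_k+T_k\le q\le b_{k+1}\end{cases}$$

agree on the overlaps. They define a smooth function with $H_{qq}>0$. By (5), (7) and Remark 2.2, $|H-h|\le\varepsilon$ and

$$v_{k-1}-1\le H_q\le v_k+1\qquad\text{for }b_k\le q\le b_{k+1}.\tag{8}$$

Note also that $H(t,\cdot,q)$ is constant unless $\psi_k(t-t_{k,j})\chi_{k,i}(q)\neq0$ for some $k,j,i$.

Define $\Lambda$ by (1). It satisfies (H) and $|\Lambda-\omega|\le\varepsilon$. If $F$ is the whole space, it depends only on $(t,x_{N-2},x_{N-1},u)$.

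### 4.2. The adjoint arc

Fix $(t_0,z_0)\in F$. For each $k\ge1$, let $t_k$ be the point $t_{k,j}$ for which $4T_k<t_0-t_k\le8T_k$, and let $\xi_k$ be the corresponding function $\xi_{k,j}$. Choose $i_k$ so that $\xi_k(t_0,z_0)/\kappa_k-i_k/n_k$ is within $1/n_k$ of an integer. Then $g_k(\xi):=\kappa_kG_k(\xi/\kappa_k-i_k/n_k)$ satisfies

$$-1\le g_k'\le\mu_k,\qquad g_k'(\xi)=\mu_k\ \text{ if }|\xi-\xi_k(t_0,z_0)|\le r_k.\tag{9}$$

Consider the smooth system

$$\dot\alpha=\sum_{k,j,i}\mu_k\psi_k(t-t_{k,j})\chi_{k,i}(q),\qquad\dot q=\alpha+\sum_{k,j,i}(t-t_{k,j})\,\mu_k\psi_k(t-t_{k,j})\chi_{k,i}(q).\tag{10}$$

These would be the adjoint equations of an arc that meets each profile only where its slope is $\mu_k$. They do not involve $z$.

**Lemma 4.1.** *There are times $s_1<s_2<\dots$, with $t_0-10T_k\le s_k<t_0$, and a solution $(\alpha_*,q_*)$ of* (10) *on $[s_1,t_0[$, with $q_*$ increasing, such that for every $k\ge1$:*

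(i) *$q_*(s_k)=b_k$ and $2\le\alpha_*(s_k)\le A_k$;*

(ii) *$[t_k,t_k+\tau_k]\subset[s_k,s_{k+1}]$, and $q_*\in Q_{k,i_k}$ on $[t_k,t_k+\tau_k]$;*

(iii) *on the rest of $[s_k,s_{k+1}]$, all terms of the sums in* (10) *vanish;*

(iv) *$q_*(t)=q_*(t_k)+(t-t_k)\alpha_*(t)$ on $[s_k,s_{k+1}]$.*

*Proof.* For $\lambda\in J_1:=[t_0-10T_1,t_0]$, solve (10) forward from $\alpha(\lambda)=2$, $q(\lambda)=b_1$. We have $\dot q\ge\alpha\ge2$, and the sums are bounded while $q$ is bounded. Hence $q$ reaches each level $b_k$, at a time $s_k(\lambda)$ that is continuous in $\lambda$.

We use the following elementary fact repeatedly. If the image of a compact interval under a continuous real function contains a compact interval $S$, then some compact subinterval is mapped exactly onto $S$.

Assume that $J_k$ is a compact interval such that $s_k(J_k)=[t_0-10T_k,t_0]$ and $\alpha(s_k)\le A_k$ for all $\lambda\in J_k$. This holds for $k=1$. Choose $J'\subset J_k$ with $s_k(J')=[t_k-2T_k,t_k]$. For $\lambda\in J'$, no pulse of stage $k$ meets $[s_k,t_k]$, and $b_k+2T_kA_k<b_{k+1}$ by (2) and (3). So $\alpha$ is constant on $[s_k,t_k]$, and

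$$\beta(\lambda):=q(t_k)=b_k+\alpha(s_k)(t_k-s_k).$$

The range of $\beta$ on $J'$ contains $[b_k,c_k+3T_k]$. Choose $J''\subset J'$ so that $\beta(J'')$ is the closed first half of $Q_{k,i_k}$.

Let $\lambda\in J''$. As long as no pulse other than the one starting at $t_k$ contributes to (10), we have $q=\beta+(t-t_k)\alpha$ and $\alpha\le A_{k+1}$. By (4), during this pulse $q$ increases by at most a quarter of the length of $Q_{k,i_k}$, so it stays in that window. The next pulse of stage $k$ starts at $t_k+4T_k$. Since $\dot q\ge2$, the function $q$ has passed all windows of stage $k$ before then. This gives (ii)–(iv), as well as $\alpha(s_{k+1})\le A_{k+1}$ and

$$s_{k+1}-t_k=\frac{b_{k+1}-\beta}{\alpha(s_{k+1})},\qquad\frac{c_{k+1}-c_k}2\le b_{k+1}-\beta\le1 .$$

If $\beta$ is the left endpoint of the window, then $\chi_{k,i_k}(q)=0$ during the pulse. Thus $\alpha(s_{k+1})\le A_k$, and (2) gives $s_{k+1}\ge t_k+8T_k\ge t_0$.

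If $\beta$ is the midpoint of the window, then $\chi_{k,i_k}(q)=1$ during the pulse. Thus $\alpha(s_{k+1})\ge\mu_k$, and $s_{k+1}\le t_k+T_k\le t_0-10T_{k+1}$.

Hence there is a compact interval $J_{k+1}\subset J''$ with $s_{k+1}(J_{k+1})=[t_0-10T_{k+1},t_0]$. Any $\lambda\in\bigcap_kJ_k$ gives the required solution. □

Let $x_*\in W^{N,1}([s_1,t_0],\mathbb R)$ solve

$$x_*^{(N)}(t)=H_q(t,z_*(t),q_*(t)),\qquad z_*(t_0)=z_0 .\tag{11}$$

By (2), (8) and the superlinearity of $\omega$, the right-hand side is bounded by an integrable function of $t$ alone. Carathéodory's theorem therefore provides a solution. The same estimates give

$$\int_{s_1}^{t_0}\omega(u_*)\,dt\le1,\qquad u_*(t)\to+\infty\ \text{ as }t\uparrow t_0 .$$

### 4.3. A verification inequality

The next statement uses $H$ only for large $q$. This will matter in Section 5.

**Proposition 4.2.** *Let $m\ge1$. Let $x\in W^{N,1}([s_m,t_0],\mathbb R)$ have the same states as $x_*$ at $s_m$ and $t_0$, and satisfy $\int\omega(u)\le1$. Let $f\in L^1([s_m,t_0])$ satisfy, for a.e. $t$,*

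$$f(t)\ge q\,u(t)-H(t,z(t),q)\qquad\text{for all }q\ge c_m-1 .$$

*Then $\int_{s_m}^{t_0}f\,dt\ge\int_{s_m}^{t_0}\Lambda(t,z_*,u_*)\,dt$, and equality implies $x=x_*$.*

*Proof.* Put

$$\Phi:=q_*\,\big(x^{(N-1)}-x_*^{(N-1)}\big)-\alpha_*\,\big(x^{(N-2)}-x_*^{(N-2)}\big),\qquad e:=f-\Lambda(t,z_*,u_*)-\dot\Phi,$$

and $E_k:=\int_{s_k}^{s_{k+1}}e\,dt$. We have $\Phi(s_m)=0$. Both arcs end at $z_0$, so (2) gives

$$|\Phi(s_k)|\le2(c_k+A_k)\varpi(10T_k)\le2/k.$$

Hence

$$\int_{s_m}^{t_0}\big(f-\Lambda(t,z_*,u_*)\big)\,dt=\lim_{n\to\infty}\sum_{k=m}^nE_k .$$

We shall prove that $E_k\ge0$, and that $E_k=0$ forces $u=H_q(t,z,q_*)$ a.e. on $[s_k,s_{k+1}]$. This is enough, because the equation in (11) has at most one solution on $[s_m,t_0[$ with a given initial state.

Fix $k\ge m$. We drop the index $k$ from $T,\tau,\mu,\kappa,r,K,v,\psi,g,\xi$. Write

$$\sigma:=t-t_k,\qquad\beta:=q_*(t_k),\qquad p:=\alpha_*(s_{k+1})-\alpha_*(s_k)\in[0,\mu],\qquad\Gamma:=(1+1/\mu)\,p .$$

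*Step 1: $H$ is almost affine on a range below $q_*$.* For $t\in[t_k,s_{k+1}]$ let $\underline q(t):=q_*(t)-\Gamma\sigma$. During the pulse, (4) gives $\underline q\ge\beta-(\mu+1)\tau\ge c_k+T$. After the pulse, Lemma 4.1 gives

$$\underline q=\beta+\sigma\big(\alpha_*(s_k)-p/\mu\big)\ge\beta+\sigma .$$

In particular $\underline q\ge c_k+4T$ during all later pulses of stage $k$. By (7), for $t\in[t_k,s_{k+1}]$, every $z$ and every $q\in[\underline q(t),q_*(t)]$,

$$|H_q(t,z,q)-v|\le\eta(t):=3\kappa^2+K\kappa\psi(\sigma).\tag{12}$$

By (4) and (5),

$$\int_{t_k}^{s_{k+1}}\sigma\eta\,dt\le3\kappa^2+K\kappa\tau\le r/25.\tag{13}$$

*Step 2: position of the two arcs on the profile.* Let $\xi_*(t):=\xi(t,z_*(t))$. For $t\in[t_k,t_0]$, it follows from (6), (12), (13) and (3) that

$$|\xi_*(t)-\xi(t_0,z_0)|\le\int_{t_k}^{t_0}\sigma|u_*-v|\,dt\le\frac r{25}+\frac r4<\frac r2 .$$

Together with (9), this gives, for every real $\Delta$,

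$$g(\xi_*+\Delta)-g(\xi_*)-\mu\Delta\ge-(\mu+1)(\Delta-r/2)_+ .\tag{14}$$

Now set

$$\Delta(t):=\xi(t,z(t))-\xi_*(t),\qquad D:=\int_{t_k}^{s_{k+1}}\sigma\,(u-u_*)_-\,dt.$$

We have $\Delta(t_0)=0$ and $\dot\Delta=\sigma(u-u_*)$. So by (3),

$$\Delta(t)\le D+2\varpi(10T_{k+1})\le D+r/4\qquad\text{for }t\in[t_k,t_0].\tag{15}$$

*Step 3: a lower bound for $e$.* On $[s_k,s_{k+1}]$ we have $\dot q_*=\alpha_*+\sigma\dot\alpha_*$, and therefore $\dot\Phi=q_*(u-u_*)+\dot\alpha_*\Delta$. By (11), $\Lambda(t,z_*,u_*)=q_*u_*-H(t,z_*,q_*)$. The hypothesis on $f$ now yields, for all $q\ge c_m-1$,

$$e\ge\int_q^{q_*}\big(H_q(t,z,q')-u\big)\,dq'+R,\qquad R:=H(t,z_*,q_*)-H(t,z,q_*)-\dot\alpha_*\Delta .\tag{16}$$

By Lemma 4.1(iii), $R=0$ outside $[t_k,t_k+\tau]$. On that interval $\zeta_k=1$ along both arcs, and only the window $Q_{k,i_k}$ contributes to $H$. Thus (14) and (15) give

$$R=\frac{\dot\alpha_*}\mu\big(g(\xi_*+\Delta)-g(\xi_*)-\mu\Delta\big)\ge-\Big(1+\frac1\mu\Big)\dot\alpha_*\,(D-r/4)_+ .\tag{17}$$

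*Step 4: conclusion.* Suppose first that $\Gamma=0$ or $D\le r/4$. Then $R\ge0$, and (16) with $q=q_*$ gives $e\ge0$. If $E_k=0$, then for a.e. $t$ the integral in (16) is nonpositive for all $q$ near $q_*(t)$. This forces $u=H_q(t,z,q_*)$.

Suppose now that $\Gamma>0$ and $D>r/4$. In (16), take $q=\underline q(t)$ at the times $t\ge t_k$ where $u<u_*$, and take $q=q_*(t)$ at all other times. By (12), applied to both arcs, the integral in (16) is at least $\Gamma\sigma\big((u-u_*)_--2\eta\big)$ for $t\ge t_k$. From (13) and (17) we obtain

$$E_k\ge\Gamma\Big(D-\frac{2r}{25}\Big)-\Gamma\Big(D-\frac r4\Big)>0 .\qquad\square$$

### 4.4. Identification of $\Sigma(\Lambda)$

Let $x$ be an arc on $[s_m,t_0]$ with the boundary data of $x_*$ and with $I(x)\le I(x_*)$. If $m$ is large, then

$$\int_{s_m}^{t_0}\omega(u)\,dt\le\int_{s_m}^{t_0}\omega(u_*)\,dt+2\varepsilon(t_0-s_m)\le1 .$$

Proposition 4.2, with $f=\Lambda(t,z,u)$, gives $x=x_*$. So $x_*$ is the unique minimizer on $[s_m,t_0]$ for its boundary data, and $F\subset\Sigma(\Lambda)$.

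Conversely, let $P\notin F$. Along the arcs that define $F_k$, the function $x^{(N-1)}$ varies by at most $\varpi(10T_k)$, in a time at most $10T_k$. If states of such arcs converged to $P$ along a sequence $k\to\infty$, their terminal states would also converge to $P$. This is impossible because $F$ is closed.

Hence there is a bounded neighbourhood $U$ of $P$ on which $\zeta_k=0$ for all large $k$. On $U\times\mathbb R$ the function $H_z$ vanishes outside a bounded range of $q$, so it is bounded. By Remark 2.1, $\Lambda_z$ is bounded on $U\times\mathbb R$. Applying (F1) to a short piece of any minimizer through $P$, we find that $P\notin\Sigma(\Lambda)$. □

## 5. Proof of Theorem 3.2

### 5.1. The Lagrangian

Let $H(s,y_0,y_1,q)$ be the Hamiltonian of Section 4 for order $2$, with $\omega(u)=u^2/2$, $\varepsilon=1$ and $F=\mathbb R^3$. Call its Lagrangian $\Lambda_2$. Thus $|H-q^2/2|\le1$.

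Write $w:=x_{N-2}$. Choose smooth functions $\rho_+,\rho_-$ on $\mathbb R$ with $\rho_\pm(w)\ge\max(1,|w|)$, such that every point has a neighbourhood on which at least one of them is constant. For $wq\ne0$, let $\iota:=\operatorname{sgn}w$, $\varsigma:=\operatorname{sgn}q$ and $\rho:=\rho_\varsigma(w)$, and define

$$\Pi_\varsigma(z):=\Big(\frac{\iota\,x_{N-3}}\rho,\ \frac{\varsigma\iota\,w^2}{2\rho},\ \varsigma\,x_{N-1}\Big),\qquad \mathcal K(z,q):=\frac{|w|}\rho\,H\big(\Pi_\varsigma(z),|q|\big).$$

Let $h_0(q):=2+(1+q^2)^{3/4}$, which satisfies $h_0''>0$, and put $\mathcal H:=\operatorname{Max}_1(h_0,\mathcal K)$.

We have $\mathcal K\le\min(1,|w|)(1+q^2/2)$. Therefore $\mathcal H=h_0$ near every point of $\{wq=0\}$, and $\mathcal H$ extends smoothly across this set. Moreover $\mathcal H_{qq}>0$ and $|q|^{3/2}\le\mathcal H\le q^2+4$. By Remark 2.1, its Legendre transform $\Lambda$ satisfies (H) and the stated bounds. It depends only on $(x_{N-3},x_{N-2},x_{N-1},u)$.

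### 5.2. Change of the independent variable

Fix a state $(t_0,z_0)$ whose component $w_0$ is not zero. Choose a sign $\varsigma$ and a compact interval $V$, with $w_0$ in its interior and $0\notin V$, on which $\rho_\varsigma$ equals a constant $\rho$. Put $\nu:=|w|/\rho$, which is bounded away from zero on $V$. Since $h_0(q)=o(q^2)$, there is $\bar q>0$ such that

$$\mathcal H(z,\varsigma q)=\nu\,H(\Pi_\varsigma(z),q)\qquad\text{for }w\in V,\ q\ge\bar q .\tag{18}$$

Consider an arc $x$ along which $w\in V$. The function $s=\iota\,x^{(N-3)}(t)/\rho$ satisfies $ds/dt=\nu>0$, so it can serve as a new time. Differentiating, we find

$$\Pi_\varsigma(z(t))=(s,y(s),y'(s)),\qquad\text{where }y\in W^{2,1}\text{ and }y''=\varsigma u/\nu .$$

Conversely, consider a $W^{2,1}$ arc $y$ that ends at the state $\Pi_\varsigma(z_0)$ and whose states stay close to it. It arises in this way from exactly one arc $x$ ending at $(t_0,z_0)$. To recover $x$, set $w=\iota\sqrt{2\rho|y|}$, $dt=\rho\,ds/|w|$ and $x^{(N-3)}=\iota\rho s$, and integrate.

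Let $y_*$ and $q_*$ be the arcs of Section 4.2 for the terminal state $\Pi_\varsigma(z_0)$. Take $m$ large, with $c_m-1\ge\bar q$. Restrict $y_*$ to $s\ge s_m$, and let $x_*$ be the corresponding arc. By (11) and (18),

$$u_*=\mathcal H_q(z_*,\varsigma q_*),\qquad\Lambda(z_*,u_*)=\nu\,\Lambda_2(s,y_*,y_*',y_*'') .$$

So $I(x_*)=\int\Lambda_2\,ds$. Both this cost and the duration of $x_*$ tend to $0$ as $m\to\infty$.

Let $x$ have the same interval and boundary data as $x_*$, with $I(x)\le I(x_*)$. Since $\Lambda\ge u^2/4-4$, the integral $\int u^2dt$ tends to $0$ as $m\to\infty$, uniformly over such arcs. For large $m$ we therefore have $w\in V$ along $x$. The associated arc $y$ has the same end states as $y_*$, and

$$\int\tfrac12(y'')^2\,ds=\int\frac{u^2}{2\nu}\,dt\le1 .$$

Consider $f:=\Lambda(z,u)/\nu$ as a function of $s$. It is integrable, with integral $I(x)$. By (18), $f\ge qy''-H(s,y,y',q)$ for all $q\ge\bar q$. Proposition 4.2 gives $y=y_*$, and hence $x=x_*$.

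Thus $x_*$ is the unique minimizer for its boundary data, and $|u_*|=\nu|y_*''|\to+\infty$ at $t_0$. □

## 6. Proofs of Theorem 3.4 and Proposition 3.6

### Proof of Theorem 3.4

We first treat $\Lambda=\Lambda(x_{N-2},x_{N-1},u)$. The hyperplane $\{x_{N-1}=0\}$ is null and meagre. By the substitution $x\mapsto-x$, it is enough to consider states with $x_{N-1}>0$.

For an integer $j\ge2$, let $\phi_j\colon\mathbb R\to[1/(2j),2j]$ be smooth and equal to the identity on $[1/j,j]$. For integers $n\ge1$ define the first order Lagrangians

$$L_j(s,v,v'):=\frac{\Lambda(s,\phi_j(v),\phi_j(v)v')}{\phi_j(v)},\qquad L_{j,n}^\pm:=L_j\mp n\,\phi_j(v).$$

They satisfy (H). By (F3), the union $Z\subset\mathbb R^2$ of all the sets $\Sigma(L^\pm_{j,n})$ is null and meagre. So is its preimage under the projection $(t,z)\mapsto(x_{N-2},x_{N-1})$.

Let $x_*$ be a minimizer on $[a,b]$ and let $t_0\in[a,b]$. Assume that

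$$(s_0,v_0):=\big(x_*^{(N-2)}(t_0),x_*^{(N-1)}(t_0)\big)\notin Z,\qquad1/j<v_0<j.$$

It suffices to prove that $t_0$ is not singular.

Near $t_0$ we use $s=x_*^{(N-2)}(t)$ as the independent variable, and write $x_*^{(N-1)}=v_*(s)$. The function $v_*$ is absolutely continuous on a small interval $S\ni s_0$, and $1/j<v_*<j$ there. We have $u_*=v_*v_*'$ and $\Lambda\,dt=L_j(s,v_*,v_*')\,ds$.

*Step 1: almost minimality.* We claim that, if $S$ is small, there is a constant $C$ such that

$$\int_{S'}L_j(s,v_*,v_*')\,ds\le\int_{S'}L_j(s,v,v')\,ds+C\int_{S'}|v-v_*|\,ds.\tag{19}$$

Here $S'$ is any compact subinterval of $S$, and $v\colon S'\to[1/j,j]$ is any absolutely continuous function that agrees with $v_*$ at the endpoints of $S'$.

By (F1), $u_*$ is bounded on some interval $[a',b']$ that does not contain $t_0$. Suppose that this interval lies to the right of $t_0$. In the other case the construction below is run backward in time. Put $\delta:=\int_{S'}|v-v_*|\,ds$, which is small when $S$ is small.

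We build a competitor $x$. It follows $x_*$ until $x^{(N-2)}$ enters $S'$. It then obeys $x^{(N-1)}=v(x^{(N-2)})$ until $x^{(N-2)}$ leaves $S'$. This part costs $\int_{S'}L_j(s,v,v')\,ds$. The times at which $x^{(N-2)}$ and $x_*^{(N-2)}$ pass any given point of $S'$ differ by at most $j^2\delta$. Hence the exit times differ by some $\delta'=O(\delta)$, and the derivatives of order less than $N-2$ at the two exits differ by $O(\delta)$.

We continue with $x(t)=x_*(t-\delta')+P(t)$. Here $P$ is a polynomial of degree at most $N-3$ with coefficients $O(\delta)$, and $P=0$ if $N=2$. This part costs the same as the corresponding part of $x_*$, because $\Lambda$ does not depend on $t,x_0,\dots,x_{N-3}$.

Let $c$ be the midpoint of $[a',b']$. Since $z_*$ is Lipschitz on $[a',b']$, we have $z(c)-z_*(c)=O(\delta)$. We remove this defect by adding on $[a'+\delta',c]$ a Hermite polynomial of $C^N$ norm $O(\delta)$. After time $c$ we follow $x_*$. On $[a',b']$ the arguments of $\Lambda$ stay bounded, so the time shift and the correction change the cost by $O(\delta)$. The minimality of $x_*$ gives (19).

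*Step 2: barriers.* Fix an integer $n>C$. Given $S'\subset S$, let $v^\pm$ minimize $\int_{S'}L^\pm_{j,n}$ with the boundary values of $v_*$. Their costs are bounded independently of $S'$. By superlinearity, their oscillations tend to $0$ with the length of $S'$. After shrinking $S$, we may therefore assume that they take values in $[1/j,j]$. We claim that

$$v^-\le v_*\le v^+\qquad\text{on }S'.\tag{20}$$

Suppose that $S''$ is a component of $\{v_*>v^+\}$. The minimality of $v^+$ gives

$$\int_{S''}L_j(s,v^+,(v^+)')\,ds+n\int_{S''}(v_*-v^+)\,ds\le\int_{S''}L_j(s,v_*,v_*')\,ds,$$

which contradicts (19). The other inequality is proved in the same way.

*Step 3: the Lipschitz bound.* We argue to the right of $s_0$, if $S$ extends to that side. The left side is identical. Apply (20) on an interval $S'$ with left endpoint $s_0$. Since $(s_0,v_0)\notin Z$, both barriers are Lipschitz near $s_0$. Hence there is $M$ such that $|v_*(s)-v_0|\le M(s-s_0)$ for $s>s_0$ close to $s_0$.

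Apply (F2) to $L^\pm_{j,n}$ at $(s_0,v_0)$, with slope bound $M+1$. Consider any interval of length $l$, close enough to $s_0$, on which the mean slope of $v_*$ has modulus at most $M+1$. The barriers on this interval are within $C_1l^2$ of their common chord. By (20), so is $v_*$. The mean slopes of $v_*$ on the two halves of the interval therefore differ from its mean slope on the whole interval by at most $2C_1l$.

Start from $[s_0,s_0+l]$, with $l$ small and $4C_1l\le1$, and bisect repeatedly. By induction, the mean slopes on all dyadic subintervals have modulus at most $M+1$. So $v_*$ is Lipschitz near $s_0$, and $u_*=v_*v_*'$ is bounded near $t_0$.

If $\Lambda=\Lambda(t,x_{N-1},u)$, take $s=t$, $v_*=x_*^{(N-1)}$ and $L_j=\Lambda$. Replace $[1/j,j]$ by $[-j,j]$, and let $\phi_j$ be smooth, bounded, and equal to the identity on $[-j,j]$. In Step 1 the competitor obeys $x^{(N-1)}=v$ on $S'$. Then $\delta'=0$, and $P$ has degree at most $N-2$. Steps 2 and 3 are unchanged and show that $u_*=v_*'$ is bounded near $t_0$ whenever $(t_0,v_*(t_0))\notin Z$. □

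### Proof of Proposition 3.6

For a state $P=(t,z)$ with $t>a$, let $\mathcal V(P)$ be the minimal cost from $(a,z_a)$ to $P$. This function is finite, and it is lower semicontinuous by the direct method. Let $\varphi_s$ be the flow on states generated by the equation $x^{(N)}=0$. The function

$$s\mapsto\mathcal V(\varphi_sP)-\int_0^s\Lambda(\varphi_{s'}P,0)\,ds'$$

is nonincreasing, so it has a finite derivative almost everywhere. By Fubini's theorem, the Borel set

$$E:=\Big\{P:\ \liminf_{n\to\infty}\,n\big(\mathcal V(\varphi_{1/n}P)-\mathcal V(P)\big)=-\infty\Big\}$$

is null. We show that every terminal state $P=(t_0,z_0)$ in the statement belongs to $E$.

Let $\delta\downarrow0$ along a sequence for which $l:=\int_{t_0-\delta}^{t_0}|u_*|\,dt$ satisfies $l/\delta\to+\infty$. We may assume that $\delta\le l\le1$. Choose an integer $n$ with $l\le1/n\le2l$.

By Taylor's formula, the $i$-th components of $z_*(t_0-\delta)$ and of $\varphi_{-\delta}P$ differ by at most $l\delta^{N-1-i}\le l^{N-i}$. The interval $[t_0-\delta,t_0+1/n]$ has length between $l$ and $3l$. Hermite interpolation on it therefore joins $(t_0-\delta,z_*(t_0-\delta))$ to $\varphi_{1/n}P$ with $|x^{(N)}|$ bounded by a constant depending only on $N$. Hence

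$$\mathcal V(\varphi_{1/n}P)\le\mathcal V(P)-\int_{t_0-\delta}^{t_0}\theta(|u_*|)\,dt+Cl,$$

with $C$ independent of $\delta$. For every $M$ there is $C_M$ such that $\theta(r)\ge Mr-C_M$. Since $\delta/l\to0$, the integral divided by $l$ tends to $+\infty$. Thus $P\in E$. □
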